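# Counting the locally optimal values in Tucker approximation for Gaussian data with sublinear ranks and a large core

Claude

*Autonomous unpublished manuscript*

**Abstract** Tucker approximation, and the subproblem that updates two of its factors at once, both maximize $\|\Omega(Q_k\otimes\cdots\otimes Q_1)\|_F$ over $p_i\times q_i$ matrices with orthonormal columns. Dong, Jiang and Chu asked how the number of locally optimal values depends on $\Omega$. This paper determines its exponential growth rate for a typical standard Gaussian $\Omega$ with $m$ rows. We assume that $q_i=o(p_i)$, that the sizes $p_iq_i$ are asymptotically proportional, and that the core size $mq_1\cdots q_k$ is much larger than $N=\sum p_iq_i$. With probability tending to one, there are $\exp((\Sigma+o(1))N)$ locally optimal values, for an explicit $\Sigma>0$. We also find the growth rate above each level, and the best and the worst of these values. The ranks may grow with the dimensions. The lower bound uses no second moment. It shows that with fewer optima one could detect a hidden signal that is provably undetectable.

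## 1 Introduction

Write $\mathcal S(p,q)$ for the set of real $p\times q$ matrices with orthonormal columns. Fix $k\ge2$ and let $\Omega\in\mathbb R^{m\times p_1\cdots p_k}$. This paper counts the local solutions of

$$\max_{Q_i\in\mathcal S(p_i,q_i)} g:=\tfrac12\|\Omega(Q_k\otimes\cdots\otimes Q_1)\|_F^2. \tag{1}$$

The objective depends only on the projectors $P_i=Q_iQ_i^\top$. We therefore regard it as a function on the product $\mathcal M$ of Grassmann manifolds, whose points are the orbits of the orthogonal group action. Let $\mathcal N$ be the number of local maximizers in $\mathcal M$.

For $m=1$, the row $\Omega$ is a vectorized tensor and (1) is the Tucker nearest problem. For $k=2$, it is the subproblem solved when two factor matrices are updated together. Dong, Jiang and Chu [10] treat that subproblem for $m\ge p_1p_2$ by a power-like iteration with polar normalization. In their Example 4 a random $\Omega$ produces two optimal values, and they leave open how this number depends on the data.

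We answer the question asymptotically when $\Omega$ has independent standard normal entries. Put

$$N=\sum_i p_iq_i,\qquad D=mq_1\cdots q_k,$$

the sizes of the factors and of the core. Throughout, we consider a sequence of formats with

$$q_i/p_i\to0,\qquad p_iq_i/N\to\gamma_i>0,\qquad D/N\to\infty. \tag{2}$$

In the setting of [10], the third condition follows from the other two. For rank $(q,\dots,q)$ approximation of an $n\times\cdots\times n$ tensor, (2) means $n^{1/(k-1)}\ll q\ll n$.

Our main result, Theorem 3, states that under (2)

$$\frac1N\log\mathcal N\longrightarrow\Sigma:=\sum_i\gamma_i(\operatorname{artanh}y_i-y_i)\quad\text{in probability}. \tag{3}$$

Here $y_i=z_*/\sqrt{z_*^2+2\gamma_i}$, and $z_*>0$ is determined by $\sum_i y_i=k-1$. The theorem also locates the locally optimal values.

Local optima of Tucker approximation were studied experimentally in [16]. Frandsen and Ge [13] exclude spurious ones for a Tucker objective when the tensor has an exact decomposition. The counts for Gaussian tensors known to us concern rank one. Expected numbers of critical points are studied in [1, 9, 11, 18]. An expectation can be dominated by rare data, so it does not determine the typical number. Subag [23] found the typical number for pure spherical spin glasses by a second moment computation, and Kivimae [17] did so for bipartite models of large degree. Optimal values and free energies on products of spheres are treated in [4, 7]. We know of no earlier count, expected or typical, for (1) with higher ranks.

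We begin with the optimality conditions. Rotate the coordinates so that $Q_i=\begin{bmatrix}I\\0\end{bmatrix}$, and regard $\Omega$ as an $m\times p_1\times\cdots\times p_k$ tensor. Split mode $i$ into its first $q_i$ and last $\bar p_i=p_i-q_i$ indices. The core $C$ is the block that uses the first range in every mode. Let $T_i$ be the block that uses the last range only in mode $i$, and $T_{ij}$ the block that uses it only in modes $i$ and $j$. Write $C_{(i)}$ for the mode-$i$ unfolding and $\times_i$ for the mode-$i$ product, and put $S_i=C_{(i)}C_{(i)}^\top$. Unmarked norms are Euclidean.

In the chart $Q_i=\begin{bmatrix}I\\Y_i\end{bmatrix}(I+Y_i^\top Y_i)^{-1/2}$, expansion gives

$$g=\tfrac12\|C\|^2+\sum_i\langle (T_i)_{(i)}C_{(i)}^\top,Y_i\rangle-\tfrac12M[Y]+O(\|Y\|^3),$$

where

$$M[Y]=\sum_i\operatorname{tr}(Y_iS_iY_i^\top)-\Big\|\sum_iT_i\times_iY_i^\top\Big\|^2-2\sum_{i<j}\langle T_{ij},C\times_iY_i\times_jY_j\rangle. \tag{4}$$

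**Lemma 1** *For large $N$ and almost every $\Omega$, each local maximizer has $S_i\succ0$ for all $i$ and $M\succ0$. There are finitely many local maximizers, and their values are distinct.*

*Proof* At a local maximizer, $P_i$ projects onto a dominant left singular subspace of the $p_i\times(D/q_i)$ matrix obtained by contracting $\Omega$ with the other factors. If $S_i$ is singular, that matrix has rank below $q_i$. For fixed factors, this condition on $\Omega$ has codimension $(p_i-q_i+1)(D/q_i-q_i+1)$, which exceeds $\dim\mathcal M$. Almost surely it holds nowhere on $\mathcal M$.

Where all $S_i\succ0$, the gradient is a submersion as a function of $\Omega$. By Sard's theorem, such critical points are almost surely nondegenerate. They form a discrete semialgebraic set, which is finite. Each critical value is locally an analytic function of $\Omega$, with gradient $\Omega(P_k\otimes\cdots\otimes P_1)$. The unfoldings of this gradient determine every $P_i$. Hence two different critical values agree only on a null set. $\square$

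Thus $\mathcal N$ is also the number of locally optimal values. We bound it above by the Kac–Rice formula. For the lower bound we hide a signal in the data, as in the study of shattering [12]. The signal is too weak to be detected, but it creates a local maximum correlated with it. A short list of local maxima could be tested one by one and would reveal the signal, so the list must be long. The resulting integral is analogous to the area theorem of coding theory [19], and it matches the upper bound exactly.

## 2 Basics

"With high probability" means with probability tending to one. For random quantities, $o(1)$ means convergence to zero in probability. We use the semicircle law and the standard Gaussian tools in [24]: concentration, nets, and the Hanson–Wright and Sudakov–Fernique inequalities. The last also holds when the same deterministic function is added to both processes.

### 2.1 Scalar functions

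At a fixed point of $\mathcal M$, $2g$ is a chi-square variable with $D$ degrees of freedom. We normalize it as

$$u=(2g-D)/\sqrt{2DN},$$

and let $\mathcal N(a)$ be the number of local maximizers with $u\ge a$.

Put $\eta(x)=x-1-\log x$. For $z>0$ define

$$b_i=\sqrt{z^2+2\gamma_i}-z,\qquad x_i=\frac{b_i^2}{2\gamma_i},\qquad r_i=1-x_i=\frac{zb_i}{\gamma_i},\qquad\lambda_i=\frac{b_i}{b_i+z}=\frac{2x_i}{1+x_i},$$

and

$$E(z)=z+\sum_ib_i,\qquad\sigma(z)=-\frac{z^2}2+\frac12\sum_i\gamma_i\eta(x_i),\qquad s(z)=\frac{z^2}{\prod_ir_i^2}.$$

These will be a level of $u$, the growth rate at that level, and a signal strength. The sum $\Lambda=\sum_i\lambda_i$ decreases from $k$ to $0$. It equals $1$ at $z_*$, because $y_i=1-\lambda_i(z_*)$. From $b_i'=-\lambda_i$ and $r_i'/r_i=\lambda_i/z$ we obtain

$$E'=1-\Lambda,\qquad\sigma'=-zE'=-\tfrac12s'\prod_ir_i^2. \tag{5}$$

So $E$ and $s$ increase on $(z_*,\infty)$. The function $\sigma$ rises from $0$ to its maximum at $z_*$ and then decreases to $-\infty$. Let $z_c>z_*$ be its zero. Averaging the identities $z^2=\gamma_ir_i^2/(2x_i)$ with weights $\lambda_i(z_*)$ shows that $\sigma(z_*)=\Sigma$.

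**Lemma 2**

(a) *For all $t\in[0,1)^k$, we have $s(z_c)\prod_it_i^2\le\sum_i\gamma_i\eta(1-t_i)$.*

(b) *For $z>z_*$, the function*
$$\phi(\rho)=\sqrt{s(z)}\prod_i\rho_i+\sum_i\sqrt{2\gamma_i(1-\rho_i)}$$
*has a nondegenerate local maximum at $\rho=r(z)$, with value $E(z)$.*

*Proof* If (a) fails, the left side minus the right side has a positive interior maximum. Put $z^2=s(z_c)\prod t_i^2$ at that point. Stationarity gives $z^2=\gamma_it_i^2/(2(1-t_i))$, so $t=r(z)$ and $s(z)=s(z_c)$. Then $z\le z_c$ and the maximum equals $-2\sigma(z)\le0$, a contradiction.

For (b), use the variables $\log\rho_i$. At $r(z)$ the gradient has entries $z-\gamma_ir_i/b_i=0$. The Hessian is $z(\mathbf 1\mathbf 1^\top-\operatorname{diag}(\lambda_i^{-1}))$, which is negative definite because $\Lambda<1$. $\square$

### 2.2 Gaussian comparison

Let $\mathbb H_i$ be the space of symmetric $p_i\times p_i$ matrices. Represent a point $X\in\mathcal M$ by the unit vectors $X_i=P_i/\sqrt{q_i}\in\mathbb H_i$, and put

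$$\mathbf X=X_1\otimes\cdots\otimes X_k,\qquad d(X,X')=\max_i\|X_i-X_i'\|.$$

Integrals over $\mathcal M$ use the invariant probability measure. For $\delta\le1$, the product of Stiefel manifolds is covered by $(3/\delta)^N$ balls of radius $\delta$ in operator norm. Each such ball therefore has measure at least $(\delta/3)^N$.

A *noise* in a Euclidean space is a centered Gaussian vector with covariance $I/N$. If $Z$ is a noise in $\bigotimes_i\mathbb H_i$, then

$$H(X)=\langle Z,\mathbf X\rangle$$

has the same covariance as $u$, namely $N^{-1}\prod_i\langle X_i,X_i'\rangle$.

On $[-1,1]^k$ we have $1-\prod t_i\le\sum(1-t_i)$. The Sudakov–Fernique inequality thus compares $\langle Z,A_1\otimes\cdots\otimes A_k\rangle$, for unit vectors $A_i$, with $\sum\langle Z_i,A_i\rangle$, where the $Z_i$ are independent noises in $\mathbb H_i$. Since $\|Z_i\|_{\rm op}=O(\sqrt{p_i/N})$, it follows that

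$$\sup\big\{|\langle Z,A_1\otimes\cdots\otimes A_k\rangle|:\ \|A_i\|\le1,\ \operatorname{rank}A_i=O(q_i)\big\}=O(1), \tag{6}$$

with high probability and in every fixed moment.

The next lemma compares quadratic and Gaussian processes by the interpolation of Nourdin, Peccati and Viens [21]. Let $\xi$ be a standard Gaussian vector. Let $B(y)$ be a matrix with $D$ rows, multilinear in a bounded number of arguments $y$. Each argument ranges over a bounded set in a normed space of dimension at most $N$, and $\|B(y)\|_{\rm op}=O(1)$ on the unit balls. Put

$$w(y)=\frac{\|B(y)\xi\|^2-\|B(y)\|^2}{\sqrt{2DN}}+w^0(y),\qquad w_t=\sqrt t\,w+\sqrt{1-t}\,w',$$

where $w^0,w'$ are centered Gaussian processes and $\xi,w^0,w'$ are independent. Our functionals $F$ will be smooth compositions of integrals of exponentials, so $\nabla^2F$ is a signed measure on pairs $(y,y')$.

**Lemma 3** *There is a random kernel $\Delta$ such that*

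$$\frac d{dt}\mathbb EF(w_t)=\frac12\mathbb E\iint\Big(\operatorname{Cov}w-\operatorname{Cov}w'+\frac\Delta N\Big)\,d\nabla^2F(w_t), \tag{7}$$

*and, for some $c_0>0$ and all $\tau>0$,*

$$\mathbb P(\sup|\Delta|>\tau)\le\exp\big(O(N)-c_0D\min(\tau,\tau^2)\big). \tag{8}$$

*Moreover, $w-w^0$ is $O(1)$-Lipschitz with high probability.*

*Proof* Put $A(y)=B(y)^\top B(y)$. Gaussian integration by parts gives $\mathbb E[(\xi^\top A\xi-\operatorname{tr}A)f(\xi)]=\mathbb E[\xi^\top A\nabla f(\xi)]$. Together with the usual formula for $w^0$ and $w'$, this proves (7) with

$$\Delta(y,y')=D^{-1}\big(\xi^\top A(y)A(y')\xi-\operatorname{tr}A(y)A(y')\big).$$

The matrix $A(y)A(y')$ has bounded operator norm and rank at most $D$, so the Hanson–Wright inequality gives the tail at one point. If each of the four factors $B$ receives its own argument, $\Delta$ becomes multilinear. Its supremum is then at most a constant times its maximum over a net of size $e^{O(N)}$. This proves (8).

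The same argument bounds the multilinear form $\xi^\top B(y)^\top B(y')\xi$, minus its mean, by $O(\sqrt{DN})$. The Lipschitz bound follows. $\square$

### 2.3 Dominant subspaces

We normalize a $p\times p$ matrix $G$ from the Gaussian orthogonal ensemble (GOE) by $\operatorname{Var}\langle G,A\rangle=2\|A\|^2/p$ for symmetric $A$. A noise in $\mathbb H_i$ is then $\sqrt{p_i/(2N)}\,G$. Let $\mu$ be the semicircle law on $[-2,2]$. For $\vartheta>1$ and $\hat\vartheta=\vartheta+\vartheta^{-1}$,

$$\int\frac{d\mu(t)}{\hat\vartheta-t}=\frac1\vartheta,\qquad\int\frac{d\mu(t)}{(\hat\vartheta-t)^2}=\frac1{\vartheta^2-1},\qquad\int\log(\hat\vartheta-t)\,d\mu(t)=\log\vartheta+\frac1{2\vartheta^2}. \tag{9}$$

Let $P^*$ be a projector of rank $q=o(p)$, and let $G^1,\dots,G^J$ be a fixed number of independent GOE matrices. For a unit vector $y\in\mathbb R^J$, put $G(y)=\sum y_jG^j$. Let $P(y)$ be the dominant rank-$q$ eigenprojector of $A=\vartheta P^*+G(y)$. Parts (a) and (b) below are the familiar outlier phenomenon; see [22].

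**Lemma 4** *The following hold uniformly in $y,y'$ and in $\vartheta$ from a compact subset of $(1,\infty)$.*

(a) *The largest $q$ eigenvalues of $A$ are $\hat\vartheta+o(1)$, and the others are at most $2+o(1)$.*

(b) *$\langle P(y),P^*\rangle/q=1-\vartheta^{-2}+o(1)$ and $\langle P(y),G(y)\rangle/q=2/\vartheta+o(1)$.*

(c) *$\|P(y)-P(y')\|^2/q\le2\|y-y'\|^2/(\vartheta^2-1)+o(1)$.*

*Proof* Fix $y$ and split $G=G(y)$ into blocks according to $P^*$. For $\theta>1$, a net in $\mathbb R^q$ and the Hanson–Wright inequality give

$$\|G_{11}\|_{\rm op}\to0,\qquad\|G_{21}^\top(\hat\theta-G_{22})^{-1}G_{21}-\theta^{-1}I\|_{\rm op}\to0.$$

The Schur complement of $\hat\theta-A$ is therefore $(\theta-\vartheta)I+o(1)$, and counting its signs proves (a). Testing $P(y)$ against $\theta P^*+G$, for $\theta$ on either side of $\vartheta$, proves (b).

For (c), take a smooth $\chi$ equal to $0$ below $2+\delta$ and to $1$ above $\hat\vartheta-\delta$. Put $F(G)=\chi(\vartheta P^*+G)/\sqrt q$. The Hermite expansion and the inequality $1-t^j\le j(1-t)$ give

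$$\mathbb E\|F(G(y))-F(G(y'))\|^2\le\|y-y'\|^2\,\mathbb E\|\nabla F\|^2,$$

with the gradient taken in standard Gaussian coordinates. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$. With high probability,

$$\|\nabla F\|^2=\frac2{pq}\sum_{l\le q<j}(\alpha_l-\alpha_j)^{-2}=\frac2{\vartheta^2-1}+o(1).$$

Also $\|\nabla F\|^2=O(1)$ whenever $\|G\|_{\rm op}\le2+\delta$. On the complementary event, whose probability is exponentially small in $p$, it is $O(p)$. Hence its expectation has the same limit. Gaussian concentration now gives (c) for fixed $y,y'$.

Finally, $A$ is Lipschitz in $(y,\vartheta)$ in operator norm with high probability. The spectral gap and a finite net give uniformity. $\square$

## 3 Counting the orbits

### 3.1 Upper bound

Given $C$, the gradient blocks $(T_i)_{(i)}C_{(i)}^\top$ have independent $N(0,S_i)$ rows. Conditioning them to vanish projects the rows of $(T_i)_{(i)}$ off the row space of $C_{(i)}$. Write $\mathbb E_C$ for expectation under this conditional law.

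Let $\widehat M$ be the matrix of the form $M[Y]/\sqrt{2DN}$ in the coordinates $Y_i/\sqrt{q_i}$, and put

$$\mathcal D(C)=\mathbb E_C[\det\widehat M\,\mathbf 1_{\widehat M\succ0}],\qquad\mathcal J(C)=\prod_i\det(q_iS_i/D)^{-\bar p_i/2}.$$

The Grassmannian has volume $\prod_{j=1}^q|\mathbb S^{\bar p+j-1}|/|\mathbb S^{j-1}|=(2\pi e/p)^{\bar pq/2}e^{o(pq)}$. By Lemma 1 and the Kac–Rice formula [2], the expected number of local maximizers with $u$ in an interval $I$ is

$$\exp\Big(\frac N2\sum_i\gamma_i\big(1+\log\tfrac2{\gamma_i}\big)+o(N)\Big)\ \mathbb E[\mathbf 1_{u\in I}\,\mathcal J(C)\,\mathcal D(C)]. \tag{10}$$

We estimate $\mathcal D$ on the set $\mathcal C_K$ of cores for which every $S_i-(D/q_i)I$ has nuclear norm at most $K\sqrt{DN}$. The idea is to write the determinant as a Gaussian integral and then decouple the modes. A related covariance comparison is used for free energies in [4].

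**Lemma 5** *Fix $K$, numbers $v_i>0$, and weights $\omega_i>0$ with sum $1$. Fix positive Lipschitz functions $\varphi_i$ on $[-2,2]$ with $\int\varphi_i\,d\mu=1$. Put*
$$\bar v=\sum v_i,\qquad\kappa_i=2/\omega_i-1,\qquad\zeta(v)=2\Big(\sum v_i\Big)^2-\sum v_i^2.$$
*Then, uniformly on $\mathcal C_K$,*

$$\begin{aligned}\frac1N\log\mathcal D(C)\le{}&u\bar v+\frac14\Big(\sum_i\kappa_iv_i^2-\zeta(v)\Big)-\sum_iv_i\sqrt{\frac{\kappa_i\gamma_i}2}\int t\varphi_i\,d\mu\\&-\sum_i\gamma_i\Big(1+\log\frac{v_i}{\gamma_i}+\int\log\varphi_i\,d\mu\Big)+o(1).\end{aligned} \tag{11}$$

*Proof* Let $\mathcal Y$ consist of all $Y$ with $\|Y_i^\top Y_i-v_iI\|_{\rm op}\le\delta_N$, where $\delta_N\to0$ sufficiently slowly. Under $\mathbb E_C$, write $\sum_iT_i\times_iY_i^\top=B(Y)\xi$. Then

$$B(Y)B(Y')^\top=\sum_iR_i\Pi_i.$$

Here $R_i=Y_i^\top Y_i'$ acts on mode $i$ of $\mathbb R^D$, and $\Pi_i$ is the projector of corank $q_i^2$ imposed by the conditioning. By (4), on $\mathcal C_K\times\mathcal Y$,

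$$M[Y]/\sqrt{2DN}=u\bar v-w(Y)+o(1),$$

where the error is deterministic and $w$ has the form in Lemma 3. Its Gaussian part $w^0$ comes from the blocks $T_{ij}$.

Let $\nu$ be Lebesgue measure in the coordinates $Y_i/\sqrt{q_i}$, multiplied by $(N/2\pi)^{\dim\mathcal M/2}$. Put $\mathcal Z(w)=\int_{\mathcal Y}e^{Nw/2}d\nu$. Restricting the Gaussian integral for $\det\widehat M^{-1/2}$ to $\mathcal Y$ gives

$$\mathcal D(C)\le e^{Nu\bar v+o(N)}\,\mathbb E_C\mathcal Z(w)^{-2}. \tag{12}$$

Put $t_i=\|R_i\|/\sqrt{q_i}$. We have $\|\sum R_i\Pi_i\|\le\sqrt D(\sum t_i+o(1))$. On $\mathcal C_K$, both $\|C\times_iR_i\|$ and $\|C\times_iR_i^\top\|$ are at most $\sqrt D(t_i+o(1))$. Consequently

$$\begin{aligned}N\operatorname{Cov}(w(Y),w(Y'))&=\frac1D\Big\|\sum_iR_i\Pi_i\Big\|^2+\frac2D\sum_{i<j}\langle C,C\times_iR_i\times_jR_j\rangle\\&\le\zeta(t)+o(1)\le\sum_i\kappa_it_i^2+o(1).\end{aligned}$$

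For $Y=Y'$ the left side is $\zeta(v)+o(1)$. The last expression is $N$ times the covariance of the decoupled process

$$w'(Y)=\sum_i\sqrt{\kappa_i\gamma_i/2}\ \operatorname{tr}(Y_i^\top G_iY_i)/q_i,$$

where the $G_i$ are independent GOE matrices of size $\bar p_i$.

Apply (7) to $F=\mathcal Z^{-2}$. If $\pi$ is the probability measure proportional to $e^{Nw_t/2}\nu$ on $\mathcal Y$, then

$$\nabla^2F=\tfrac14N^2\mathcal Z^{-2}(6\,\pi\otimes\pi-2\,\pi_{\rm diag}).$$

Since $|\log\nu(\mathcal Y)|=O(N)$, Jensen's inequality gives $\mathbb E\mathcal Z(w_t)^{-4}\le e^{O(N)}$. By Cauchy–Schwarz and (8), the event $\sup|\Delta|>\tau$ contributes at most $e^{-LN}$ for every fixed $\tau,L>0$ and large $N$. Gronwall's inequality yields

$$\mathbb E_C\mathcal Z(w)^{-2}\le\exp\Big(\frac N4\Big(\sum\kappa_iv_i^2-\zeta(v)\Big)+o(N)\Big)\big(\mathbb E\mathcal Z(w')^{-2}+e^{-LN}\big). \tag{13}$$

It remains to bound $\mathcal Z(w')$ below. Extend $\varphi_i$ by constants outside $[-2,2]$. Lipschitz spectral statistics of $G_i$ concentrate at speed $p_i^2\gg N$. So, outside another event that is negligible in the same sense, $\operatorname{tr}G_i^2\le2p_i$ and the spectral averages of $\varphi_i$, $t\varphi_i$ and $\log\varphi_i$ converge to their $\mu$-integrals.

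Given such $G_i$, draw the columns of $Y_i$ independently from $N(0,v_i\varphi_i(G_i)/\bar p_i)$. With probability at least $1/2$, we have $Y\in\mathcal Y$ and

$$w'(Y)=\sum_iv_i\sqrt{\kappa_i\gamma_i/2}\int t\varphi_i\,d\mu+o(1),$$

while the density of $Y$ with respect to $\nu$ equals

$$\exp\Big(-\frac N2\sum_i\gamma_i\Big(1+\log\frac{v_i}{\gamma_i}+\int\log\varphi_i\,d\mu\Big)+o(N)\Big).$$

Changing to this measure bounds $\mathcal Z(w')$ below. Substitution in (12) and (13) proves (11). $\square$

**Theorem 1** *Under (2), $\mathbb E\mathcal N\le e^{N(\Sigma+o(1))}$, and $\mathbb E\mathcal N(E(z))\le e^{N(\sigma(z)+o(1))}$ for every $z>z_*$. For each $\delta>0$, with high probability no local maximizer has $u\le E(z_*)-\delta$.*

*Proof* We first record three estimates. For fixed $t$, the chi-square formula gives $\mathbb Ee^{tNu}=e^{Nt^2/2+o(N)}$. Bartlett's factorization of Wishart determinants gives $\mathbb E\mathcal J^t\le e^{O(N^2/D)}=e^{o(N)}$ for fixed $t\ge1$. Testing $S_i$ against a net of $e^{O(q_i^2)}$ contractions gives $\mathbb P(C\notin\mathcal C_K)\le e^{-c_1K^2N+o(N)}$, with $c_1>0$ independent of $K$.

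By (4),

$$\operatorname{tr}\widehat M=\sum_iq_i(\bar p_i\|C\|^2-q_i\|T_i\|^2)/\sqrt{2DN}.$$

Hence, for every core, $\mathcal D(C)\le\mathbb E_Ce^{\operatorname{tr}\widehat M}\le e^{u\dim\mathcal M+o(N)}$. By Hölder's inequality, the cores outside $\mathcal C_K$ contribute at most $e^{-LN}$ to (10), for any prescribed $L$, once $K$ is large. Hölder's inequality with a large exponent on $\mathcal J$ also shows that this factor does not affect the rates below.

Fix $z>z_*$ and apply Lemma 5 with $v_i=b_i$ and $\omega_i=\lambda_i/\Lambda$. Then $\kappa_ix_i<1$, so we may take $\vartheta_i=(\kappa_ix_i)^{-1/2}$ and $\varphi_i(t)=\vartheta_i/(\hat\vartheta_i-t)$. By (9), the three terms of (11) involving $\kappa_i$ or $\varphi_i$ cancel. Including the prefactor of (10), the exponent becomes

$$u\bar v-\tfrac12\bar v^2+\tfrac12\sum_i\gamma_i\eta(x_i),\qquad\bar v=E(z)-z.$$

For $a>\bar v$, Chernoff's bound gives $\mathbb E[e^{N\bar vu}\mathbf 1_{u\ge a}]\le e^{N(\bar va-a^2/2)+o(N)}$. Therefore

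$$\frac1N\log\mathbb E\mathcal N(a)\le-\tfrac12(a-\bar v)^2+\tfrac12\sum_i\gamma_i\eta(x_i)+o(1). \tag{14}$$

At $a=E(z)$ the right side is $\sigma(z)+o(1)$.

For the levels $u\le E(z_*)-\delta$, evaluate the scalar functions at $z_*$ and take $\omega_i=\lambda_i$ and $v_i=\bar v\lambda_i$. Then $\sum\kappa_iv_i^2=\zeta(v)$ and

$$2\sum_i\lambda_i\sqrt{\kappa_i\gamma_i/2}=\sum_i(b_i+z_*\lambda_i)=E(z_*).$$

Choose $\varphi_i$ with $\int t\varphi_i\,d\mu\ge2-\delta/E(z_*)$. For $\bar v\ge1$, the right side of (11) is at most $-\bar v\delta/2+O_\delta(1)+o(1)$. Taking $\bar v$ large makes the expected number of such maximizers exponentially small.

Finally, take $a=E(z_*)-\delta$ in (14), and let $z\downarrow z_*$ and $\delta\downarrow0$. This bounds $\mathbb E\mathcal N$. $\square$

### 3.2 An undetectable signal

We prove the lower bound first for the Gaussian process $H$. Draw $X^*$ uniformly from $\mathcal M$, independently of $Z$, and put

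$$W=\sqrt s\,\mathbf X^*+Z,\qquad W(X)=\langle W,\mathbf X\rangle,\qquad\rho_i=\rho_i(X)=\langle X_i,X_i^*\rangle\in[0,1].$$

The next proof adapts the Hamilton–Jacobi method of [8] and the overlap estimate of [3]. Because we work with projectors, the overlaps $\rho_i$ are scalars however large the ranks are.

**Lemma 6** *For $s=s(z_c)$, the relative entropy of the law of $W$ with respect to that of $Z$ is $o(N)$.*

*Proof* Observe $\sqrt t\,\mathbf X^*+Z$ together with $\sqrt{h_i}X_i^*+Z_i$ for each $i$, all noises being independent. Let $NF(t,h)$ be the relative entropy with respect to pure noise. Thus

$$F=\frac1N\mathbb E\log\int\exp N\Big[\sqrt tH(X)+t\prod_i\rho_i-\frac t2+\sum_i\Big(\sqrt{h_i}\langle Z_i,X_i\rangle+h_i\rho_i-\frac{h_i}2\Big)\Big]dX.$$

Let $X,X'$ be conditionally independent samples from the posterior, and include them in $\mathbb E$. By Bayes' rule, $(X,X')$ has the same law as $(X,X^*)$. Integration by parts gives

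$$\partial_tF=\tfrac12\mathbb E\prod_i\rho_i,\qquad\partial_{h_i}F=\tfrac12\mathbb E\rho_i.$$

First, we bound $F(0,h)$. Put

$$\psi_i(h)=\tfrac12\max_{0\le r<1}\{hr^2-\gamma_i\eta(1-r)\}.$$

The maximizer is $r=(1-\gamma_i/(2h))_+$, and $\psi_i'=r^2/2$ is Lipschitz. After scaling, the $i$th observation is $A=\vartheta P^*+G$ with $\vartheta^2=2h_i/\gamma_i+o(1)$. Its likelihood ratio is

$$\int\exp\big(\tfrac12p\vartheta\langle A,P\rangle-\tfrac14pq\vartheta^2\big)\,dP.$$

Suppose $2h_i>\gamma_i$, and fix $a$ larger than the limit of $\hat\vartheta$. Let $\Xi$ be a $p\times q$ matrix with independent $N(0,1/p)$ entries. Its polar factor is uniform and independent of $\Xi^\top\Xi$, which tends to $I$ in operator norm. By Lemma 4(a), with high probability,

$$\begin{aligned}\int e^{-\frac{p\vartheta}2\langle a-A,P\rangle}dP&\le e^{o(N)}\,\mathbb E_\Xi\exp\Big(-\frac{p\vartheta}2\operatorname{tr}\Xi^\top(a-A)\Xi+\frac p2(\|\Xi\|^2-q)\Big)\\&=e^{-pq/2+o(N)}\det(\vartheta(a-A))^{-q/2}.\end{aligned}$$

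Use (9) and Gaussian concentration, and let $a$ decrease to the limit of $\hat\vartheta$. This observation then contributes at most

$$\gamma_i\Big(\frac{\vartheta^2}4-\log\vartheta-\frac1{4\vartheta^2}\Big)+o(1)=\psi_i(h_i)+o(1)$$

to $F(0,h)$. The case $2h_i\le\gamma_i$ follows by monotonicity. Since $F$ is uniformly Lipschitz, $F(0,h)\le\sum\psi_i(h_i)+o(1)$ locally uniformly.

Next, fix $t_1<s$ and $\epsilon>0$, and put $\tau=1-t/s$. Maximize

$$U(t,h)=F(t,h)-\sum_i\big(\tau\psi_i(h_i/\tau)+\tfrac12\epsilon h_i\big)-k\epsilon t$$

over $[0,t_1]\times[0,\infty)^k$. Since $\partial_{h_i}F\le1/2$ and $\psi_i'\to1/2$ at infinity, the maximizers lie in a bounded set independent of $N$. Suppose that, for infinitely many $N$, a maximizer has $t>0$. Put $a_i=(1-\gamma_i\tau/(2h_i))_+$ there. The first order conditions and Lemma 2(a) give

$$\mathbb E\rho_i\le a_i^2+\epsilon,\qquad\mathbb E\prod_i\rho_i\ge\frac1s\sum_i\gamma_i\eta(1-a_i)+2k\epsilon\ge\prod_ia_i^2+2k\epsilon. \tag{15}$$

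These inequalities conflict if some $a_i=0$. Hence all $h_i$ are bounded away from zero.

We claim that $\operatorname{Var}\rho_i\to0$ at this point. Put $\beta=\sqrt{h_i}$ and $\mathcal L=\langle Z_i,X_i\rangle+2\beta\rho_i$. This is the derivative of $\beta\langle Z_i,X_i\rangle+\beta^2\rho_i$, a convex function of $\beta$. The normalized logarithm in the definition of $F$ concentrates: given $X^*$ it is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians, and its law does not depend on $X^*$. Write $f(\beta)=F+\beta^2/2$, with the other variables fixed. For fixed small $\delta$, convexity gives

$$\frac1N\log\mathbb E_X e^{\pm\delta N\mathcal L}\le f(\beta\pm\delta)-f(\beta)+o(1)\le\pm\delta f'(\beta)+O(\delta^2)+o(1),$$

where $\mathbb E_X$ is the posterior average. The second inequality holds because $U$ is maximal and $\psi_i'$ is Lipschitz. Hence $\mathcal L-f'(\beta)\to0$ in probability. The fourth moment of $\mathcal L$ is bounded, so $\operatorname{Var}\mathcal L\to0$. Another integration by parts gives

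$$\operatorname{Cov}(\rho_i,\mathcal L)=2\beta\operatorname{Var}\rho_i-\beta\operatorname{Cov}(\rho_i,\langle X_i,X_i'\rangle)\ge\beta\operatorname{Var}\rho_i,$$

which proves the claim.

Finally, the claim gives $\mathbb E\prod\rho_i\le\prod a_i^2+k\epsilon+o(1)$, contrary to (15). So $U$ is maximal at $t=0$ for large $N$, and $F(t_1,0)\le k\epsilon t_1+o(1)$. Let $\epsilon\downarrow0$ and $t_1\uparrow s$. $\square$

### 3.3 A power-like iteration

We now show that the signal creates an isolated peak. We find it by a subspace iteration in which every step uses fresh randomness. The conditioning goes back to Bolthausen [5]. Its combination with the Sudakov–Fernique inequality follows ideas of Celentano [6] and of Huang and Sellke [14].

**Lemma 7** *For each compact interval $I\subset(z_*,\infty)$ there is $c>0$ with the following property. Fix $z\in I$ and $\epsilon>0$, and take $s=s(z)$. With high probability there is $\widehat X\in\mathcal M$ such that*

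$$\max_i|\rho_i(\widehat X)-r_i|\le\epsilon,\qquad W(\widehat X)\ge E(z)-\epsilon,$$

*and*

$$W(X)\le E(z)+\epsilon-c\,d(X,\widehat X)^2\quad\text{whenever }\max_i|\rho_i(X)-r_i|\le2c. \tag{16}$$

*Proof* Condition on $X^*$ and fix a large integer $t$. We construct $X^0=X^*,X^1,\dots,X^{t+1}$ and take $\widehat X=X^t$.

*The iteration.* Apply Gram–Schmidt to $X_i^0,\dots,X_i^l$ to get $e_i^0,\dots,e_i^l$, with span $\mathcal E_i^l$. If an iterate already lies in the previous span, use another point of the Grassmannian at that step. For a multi-index $\tau=(\tau_j)_{j\ne i}$ with largest entry $l\le t$, put $e^\tau=\bigotimes_{j\ne i}e_j^{\tau_j}$. Contract $Z$ with $e^\tau$, project onto $(\mathcal E_i^l)^\perp$, and add an independent noise in $\mathcal E_i^l$. Call the result $Z_i^\tau$. Let $Z_i^\circ$ be one more independent noise in $\mathbb H_i$.

For $X\in\mathcal M$ define

$$Z_i(X)=\sum_\tau\Big\langle\bigotimes_{j\ne i}X_j,e^\tau\Big\rangle Z_i^\tau+\beta_i(X)Z_i^\circ,$$

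where $\beta_i(X)\ge0$ makes the coefficient vector $y_i(X)$ a unit vector. Rescale these noises to GOE matrices. Let $\Phi_i(X)=P(y_i(X))/\sqrt{q_i}$ be the normalized eigenprojector of Sect. 2.3, with $P^*=\sqrt{q_i}X_i^*$ and $\vartheta_i=x_i^{-1/2}$. Set

$$X^{l+1}=\Phi(X^l).$$

This step involves only multi-indices with entries at most $l$, so the definition is not circular.

The subspaces $(\mathcal E_i^{\max\tau})^\perp\otimes e^\tau$ are mutually orthogonal, and each is chosen before $Z$ is examined on it. Thus the $Z_i^\tau$ are independent noises. Lemma 4 is uniform in $y$, so it applies to the random vectors $y_i(X)$.

Split each $\mathbb H_i$ as $\mathcal E_i^t\oplus(\mathcal E_i^t)^\perp$. Let $\mathcal V$ be the sum of the resulting blocks of $\bigotimes\mathbb H_i$ that have at least two perpendicular factors. The examined subspaces and $\mathcal V$ are orthogonal, and together they have bounded codimension. Therefore

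$$Z=\sum_{i,\tau}Z_i^\tau\otimes e^\tau+Z_{\mathcal V}+o(1) \tag{17}$$

in Euclidean norm. Given the iteration, the projection $Z_{\mathcal V}$ is a noise in $\mathcal V$.

*Contraction.* For $l\le t$ we have $\langle y_i(X),y_i(X^l)\rangle=\prod_{j\ne i}\langle X_j,X_j^l\rangle$. Also $2/(\vartheta_i^2-1)=\lambda_i/(1-\lambda_i)$. By Lemma 4(c),

$$\|\Phi_i(X)-X_i^{l+1}\|^2\le\frac{\lambda_i}{1-\lambda_i}\sum_{j\ne i}\|X_j-X_j^l\|^2+o(1).$$

In the equivalent metric $d_\lambda(X,X')=\max_i\|X_i-X_i'\|/\sqrt{\lambda_i}$, this implies

$$d_\lambda(\Phi(X),X^{l+1})\le\sqrt\Lambda\,d_\lambda(X,X^l)+o(1).$$

Since $\Lambda<1$, we get $d(X^{t+1},X^t)=O(\Lambda^{t/2})+o(1)$. By the triangle inequality we also get, uniformly in $X$,

$$d(X,X^t)\le O\big(d(X,\Phi(X))+\Lambda^{t/2}\big)+o(1). \tag{18}$$

The constants depend only on $I$.

Lemma 4(b) gives $\rho_i(X^t)=r_i+o(1)$ and $\langle Z_i(X^t),X_i^{t+1}\rangle=b_i+o(1)$. The tensor $\mathbf X^t$ is orthogonal to $\mathcal V$, so (17) gives

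$$W(X^t)=z+\sum_ib_i+O(\Lambda^{t/2})+o(1).$$

This proves the first two assertions when $t$ is large.

*Isolation.* Consider the process

$$\widetilde W(X)=\sqrt s\prod_i\rho_i+\sum_i\langle Z_i(X),X_i\rangle$$

for $\rho(X)$ near $r$. Lemma 4(a), with $\vartheta=(1-\rho_i)^{-1/2}$ in mode $i$, gives $\widetilde W\le\phi(\rho)+o(1)$. Using instead $\vartheta=\vartheta_i$ and the spectral gap gives

$$\widetilde W(X)\le\phi(\rho)+O(\|\rho-r\|^2)-c_2\,d(X,\Phi(X))^2+o(1)$$

with $c_2>0$. Take a convex combination of the two bounds, with a small weight on the second. Lemma 2(b) and (18) show that, for a small $c>0$,

$$\sup\big\{\widetilde W(X)+c\,d(X,X^t)^2\big\}\le E(z)+O(\Lambda^t)+o(1), \tag{19}$$

where the supremum is over the set in (16).

It remains to replace $\widetilde W$ by $W$. Condition on the iteration. By (17), we must compare $\langle Z_{\mathcal V},\mathbf X\rangle$ with $\sum\beta_i\langle Z_i^\circ,X_i\rangle$. Write $X_i=X_i^\parallel+X_i^\perp$ according to $\mathcal E_i^t$, and put $\alpha_i=\|X_i^\parallel\|^2$. For fixed $X^\parallel$, the first process has covariance

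$$\frac1N\sum_{|S|\ge2}\ \prod_{i\in S}\langle X_i^\perp,X_i'^\perp\rangle\prod_{j\notin S}\alpha_j.$$

Its derivative in the $i$th inner product is bounded in absolute value by $(1-\prod_{j\ne i}\alpha_j)/N=\beta_i^2/N$. So its increment variances are at most those of the second process, and the Sudakov–Fernique inequality applies.

The variable $X^\parallel$ has bounded dimension. Partition its range into finitely many small cells. On each cell, freeze $X^\parallel$ in the two processes and rescale $X^\perp$ accordingly. By (6), this changes both processes by an arbitrarily small amount. Gaussian concentration on each cell now transfers (19) to $W$. Taking $t$ large proves (16). $\square$

### 3.4 Lower bound

Fix $z_0\in(z_*,z_c)$, put $E_0=E(z_0)$, and take $c$ from Lemma 7 for $I=[z_0,z_c]$. Call $\widehat X$ an *$\epsilon$-peak* of a function $f$ on $\mathcal M$ if

$$f(\widehat X)\ge E_0-\epsilon\qquad\text{and}\qquad f(X)\le E_0+\epsilon-c\,d(X,\widehat X)^2\quad\text{for }d(X,\widehat X)\le c.$$

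A family of peaks is *separated* if its mutual distances exceed $c$.

**Lemma 8** *For each sufficiently small $\epsilon>0$, with high probability $H$ has a separated family of at least $\exp N(\sigma(z_0)-O(\sqrt\epsilon))$ $2\epsilon$-peaks.*

*Proof* Let $B_s$ be a Brownian motion in $\bigotimes\mathbb H_i$ such that $B_1$ is a noise. On $0\le s\le s(z_c)$, consider the two laws

$$\mathbb P_0:\ V_s=B_s,\qquad\mathbb P_1:\ V_s=s\mathbf X^*+B_s.$$

The likelihood ratio depends only on the endpoint, so their relative entropy is $o(N)$ by Lemma 6. For every event $\mathcal A$ determined by $V$, it follows that

$$\mathbb P_1(\mathcal A)\log\frac1{\mathbb P_0(\mathcal A)}\le o(N). \tag{20}$$

Choose a partition $z_0<z_1<\dots<z_J=z_c$, sufficiently fine in terms of $\epsilon$. Put $s_j=s(z_j)$, $\beta_j=\prod_ir_i(z_j)$ and $W_j=V_{s_j}/\sqrt{s_j}$. Select measurably a maximal separated family $\mathcal P$ of $\epsilon$-peaks of $W_0$.

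From each $X^0\in\mathcal P$, define $X^j$ recursively as a maximizer of $W_j$ on the ball of radius $c/2$ about $X^{j-1}$. Give this path the score

$$\mathcal T(X^0)=\sum_{j<J}\Big(\beta_j\langle\mathbf X^j,V_{s_{j+1}}-V_{s_j}\rangle-\tfrac12\beta_j^2(s_{j+1}-s_j)\Big).$$

The path is adapted, so under $\mathbb P_0$ the conditional mean of $e^{N\mathcal T(X^0)}$ given $W_0$ is $1$. Hence, for every $a$,

$$\mathbb P_0\Big(|\mathcal P|\le e^{N(a-\epsilon)},\ \max_{\mathcal P}\mathcal T\ge a\Big)\le e^{-\epsilon N}. \tag{21}$$

Under $\mathbb P_1$, the following statements hold with high probability. Lemma 7 supplies a point $\widehat X^j$ for each $W_j$. By (6) and the fineness of the partition, $\widehat X^j$ lies in the set (16) for $z_{j+1}$, and $W_{j+1}(\widehat X^j)\ge E(z_{j+1})-2\epsilon$. Thus $d(\widehat X^j,\widehat X^{j+1})\le\sqrt{3\epsilon/c}$.

By maximality, some $X^0\in\mathcal P$ lies within $c$ of $\widehat X^0$, and hence within $\sqrt{2\epsilon/c}$. If $d(X^j,\widehat X^j)\le\sqrt{2\epsilon/c}$, then the next search ball contains $\widehat X^{j+1}$ and lies within distance $c$ of it. So (16) gives the same bound at step $j+1$. Along this path,

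$$\langle\mathbf X^j,\mathbf X^*\rangle=\beta_j+O(\sqrt\epsilon).$$

Its starting point can be selected from $W_0$ and $X^*$ alone, so the Brownian part of its score has variance $O(1/N)$. By (5), its score is at least

$$a:=\frac12\int_{z_0}^{z_c}s'(z)\prod_ir_i(z)^2\,dz-O(\sqrt\epsilon)=\sigma(z_0)-O(\sqrt\epsilon).$$

By (20) and (21), the event $|\mathcal P|>e^{N(a-\epsilon)}$ has $\mathbb P_1$-probability tending to one. By (20) again, its $\mathbb P_0$-probability is at least $e^{-o(N)}$. Under $\mathbb P_0$, the tensor $W_0$ is a noise. Gaussian isoperimetry therefore shows that, with high probability, $Z$ lies within distance $\epsilon$ of a tensor in this event. The $\epsilon$-peaks of that tensor are $2\epsilon$-peaks of $H$. $\square$

To return to the original data, we count peaks with a smooth functional.

**Theorem 2** *Assume (2) and fix $z_0\in(z_*,z_c)$. For each sufficiently small $\epsilon>0$, with high probability*

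$$\mathcal N(E(z_0)-5\epsilon)\ge\exp N\big(\sigma(z_0)-O(\sqrt\epsilon)\big).$$

*Proof* Choose a constant $L$ such that $\mathcal M$ is covered by $e^{LN}$ sets of diameter at most $c/2$. Choose a smooth $\chi:\mathbb R^2\to[0,L]$ with bounded derivatives such that

- $\chi(a,a')=0$ if $a\ge E_0-4\epsilon$ and $a'\le E_0-7\epsilon$;
- $\chi(a,a')=L$ if $a\le E_0-5\epsilon$ or $a'\ge E_0-6\epsilon$.

For a function $f$ on $\mathcal M$ and a constant $\beta>0$, put

$$A_f(X)=\frac1{\beta N}\log\int_{d(X',X)\le c/2}e^{\beta Nf(X')}dX'.$$

Define $A'_f(X)$ in the same way, integrating over $c/8\le d(X',X)\le c/2$. Set

$$\Psi(f)=\frac1N\log\int\exp N\big[\beta f(X)-\beta A_f(X)-\chi(f(X),A'_f(X))\big]dX.$$

Any set of diameter at most $c/2$ contributes at most $1$ to the integral of $e^{\beta N(f-A_f)}$.

By (6) and Lemma 3, both $H$ and $u$ are, with high probability, $O(1)$-Lipschitz in the operator norms of the $Q_i$. Fix $\beta$ so large that every such Lipschitz function $f$ has the following property. Each $X$ has a neighborhood of $d$-radius less than $c/8$ on which $f\ge f(X)-\epsilon$, and over which

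$$\int e^{\beta Nf}\ge e^{\beta N(f(X)-\epsilon)}. \tag{22}$$

This is possible by the volume bound in Sect. 2.2.

Suppose $\chi(f(X),A'_f(X))<L$. Then $f(X)>E_0-5\epsilon$, while (22) forces $f<E_0-5\epsilon$ at distance $c/4$ from $X$. So a local maximizer with value at least $E_0-5\epsilon$ lies within $c/4$ of $X$. The points where $\chi=L$ contribute at most $1$ in total. Taking $f=u$, we obtain

$$e^{N\Psi(u)}\le\mathcal N(E_0-5\epsilon)+1. \tag{23}$$

Conversely, let $\widehat X$ be a $2\epsilon$-peak of $f$. Let $\mathcal B$ be the part of its $c$-ball where $f\ge E_0-4\epsilon$. This set has radius at most $\sqrt{6\epsilon/c}$, and $\chi$ vanishes on it when $\epsilon$ is small. By (22), it carries at least half of the integral of $e^{\beta Nf}$ over the $c$-ball. So it contributes at least $1/2$ to $e^{N\Psi(f)}$. Separated peaks give disjoint sets $\mathcal B$. Lemma 8 therefore gives, with high probability,

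$$\Psi(H)\ge\sigma(z_0)-O(\sqrt\epsilon). \tag{24}$$

A functional $N^{-1}\log\int e^{Nf}$ has first derivative of total variation $1$ and second derivative of total variation at most $2N$. By the chain rule, the second derivative of $F=\theta\circ\Psi$ has total variation $O(N)$ for any fixed smooth step function $\theta$. Apply Lemma 3 with $B(Q)\xi=\Omega(Q_k\otimes\cdots\otimes Q_1)$, $w=u$ and $w'=H$. The covariances agree, so

$$|\mathbb EF(u)-\mathbb EF(H)|=O(\mathbb E\sup|\Delta|)\to0.$$

Thus (24) holds for $u$ as well, and (23) completes the proof. $\square$

**Theorem 3** *Let $\Omega$ have independent standard normal entries, and assume (2). Then the following limits hold in probability.*

(a) *The number of locally optimal values of (1) satisfies $N^{-1}\log\mathcal N\to\Sigma>0$.*

(b) *For $z_*\le z<z_c$, we have $N^{-1}\log\mathcal N(E(z))\to\sigma(z)$.*

(c) *The smallest value of $u$ at a local maximizer tends to $E(z_*)$, and the largest tends to $E(z_c)$.*

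*Proof* Theorem 1 and Markov's inequality give the upper bounds in (a) and (b). For the lower bounds, apply Theorem 2 with $z_0>z$ and $5\epsilon<E(z_0)-E(z)$. Then let $\epsilon\downarrow0$ and $z_0\downarrow z$.

Theorem 1 excludes values below $E(z_*)-\delta$. It also excludes values above $E(z)$ for $z>z_c$, since $\sigma(z)<0$ there. By (b), there are local maximizers with values arbitrarily close to $E(z_c)$. Since $\sigma$ decreases strictly after $z_*$, all but an exponentially small fraction of the local maximizers have values below $E(z_*)+\delta$. $\square$

**Corollary 1** *Let $k=2$ and $m\ge p_1p_2$ in Theorem 3. With high probability, each of the $\exp((\Sigma+o(1))N)$ locally optimal orbits attracts an open set of starting points under the polar iteration [10, (24)].*

*Proof* Almost surely $\Omega$ has full column rank. The iteration is then a continuous map of $\mathcal M$ whose fixed points are the critical points of $g$. By [10, (32)] it does not decrease $g$. It increases $g$ strictly away from fixed points, because the polar factor of a matrix of full column rank is the unique maximizer in [10, (25)]. By Lemma 1, each local maximizer is strict and is an isolated critical point. Lyapunov's criterion shows that it is asymptotically stable. $\square$

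**Corollary 2** *Fix $k\ge2$ and $\delta>0$. There is $\epsilon>0$ with the following property. If all $p_i=p$, all $q_i=q\le\epsilon p$, and $mq^k\ge pq/\epsilon$, then a standard Gaussian $\Omega$ satisfies*

$$\Big|\frac{\log\mathcal N}{kpq}-\Big(\frac12\log(2k-1)-\frac{k-1}k\Big)\Big|\le\delta$$

*with probability at least $1-\delta$.*

*Proof* Otherwise, counterexamples with $\epsilon\to0$ would form a sequence satisfying (2) and contradicting Theorem 3(a). In (3), all $y_i$ equal $(k-1)/k$. $\square$

## 4 Examples

The numbers below are evaluations of the formulas in Sect. 2.1.

**Example 1** Take the two-factor problem with $m\ge p_1p_2$, $q_i=o(p_i)$ and $p_1q_1=p_2q_2$. Then

$$\Sigma=\tfrac12(\log3-1)\approx0.0493,\qquad E(z_*)=\sqrt3,\qquad E(z_c)\approx1.794.$$

These are the constants of the pure spherical four-spin model [1], whatever the ranks. Measure the quality of a point by its gain $g-D/2$ over the mean value at a fixed choice of subspaces. With high probability, every local maximizer achieves more than 96 percent of the optimal gain. All but an exponentially small fraction achieve less than 97 percent.

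The format in [10, Example 4] is too small for (2) to be informative. The small value of $\Sigma$ does suggest why few optima were seen there.

**Example 2** Approximate a Gaussian $n\times n\times n$ tensor at multilinear rank $(q,q,q)$, with $\sqrt n\ll q\ll n$. With high probability, the number of local optima is

$$\exp\Big(\big(\tfrac32\log5-2+o(1)\big)nq\Big),\qquad\tfrac32\log5-2\approx0.414.$$

Corollary 2 also applies to $q=\lfloor\alpha n\rfloor$ for a sufficiently small fixed $\alpha>0$. For large $n$, there are then at least $e^{0.4\alpha n^2}$ local optima with probability at least $0.99$.

**Example 3** For an arbitrary $\Omega$, the critical points of (1) solve polynomial equations of degree at most $2k+1$ in $N$ unknowns. The objective is constant on each connected component of the solution set. By Milnor's bound [20], there are at most $(4k+1)^N$ critical values. Under (2), typical Gaussian data are therefore as bad as any data, up to the constant in the exponent.

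## 5 Conclusion

For Gaussian data satisfying (2), the number of locally optimal values of the Tucker problem and of its two-factor subproblem has an explicit exponential growth rate. The rate depends only on the proportions $p_iq_i/N$. Nearly all local optima lie at one level, strictly below the global optimum on the scale of $u$.

Two regimes are not covered. When the core is no larger in order than the factors, as for fixed ranks with $m=1$, the comparison in Lemma 3 loses its accuracy. When the ranks are a fixed fraction of the dimensions, Corollary 2 gives the rate only approximately, and only for small fractions. The exact rate there would require replacing the sublinear-rank spherical integrals used in Lemmas 5 and 6, which are studied in general in [15].
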